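\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cF}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Example}[Theorem]{Example}

\begin{document}
\title{\bf On Weakly Stationary Affine Volterra Models:\\ Existence, Classification and Long-Run Utility Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fake stationary rough Heston variance starts from one random variable and has constant mean and variance, but its autocovariance is not invariant under time shifts. We remove this defect while keeping nonnegativity and the affine structure. We consider Volterra square-root processes with a scalar initial value and an arbitrary two-variable kernel. A H\"older covariance function vanishing at infinity is the autocovariance of such a process if and only if it has a spectral density $|\Phi(i\xi)|^{-2}$ with $\Phi$ a Bernstein function. The kernel is then an explicit series, and the process is unique in law once its initial law is given. This produces weakly stationary rough Heston models for every Hurst index in $(0,\frac12)$, with short or long memory. Among these processes, only the classical CIR diffusion can also have a constant finite third moment. We solve Merton's problem for independent factors of this kind and constant relative risk aversion above one, on every finite horizon and in the long run. The long-run certainty equivalent rate depends on each autocovariance only through its integral, and assets with long-memory variance contribute nothing to it.
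\end{abstract}

\section{Introduction}

The classical Heston model can be made stationary by drawing the initial variance from a Gamma law. The model stays affine, its initial state is one number, and time zero plays no special role. For the rough and Volterra Heston models \cite{ER,ALP} this recipe fails: Pag\`es \cite{P} showed that an autonomous mean-reverting convolution equation started from a random variable has no stationary regime, outside Markovian or degenerate cases. Stationary Volterra square-root processes do exist \cite{FJ,JPS}, but they come from long-time limits or infinite-dimensional lifts, and restarting them at time zero takes a whole random curve.

\medskip\noindent
\emph{Fake stationarity} was introduced as a substitute \cite{P,GP1,GP2,GPR1,GPR2}. A deterministic factor in the diffusion coefficient, the stabilizer, keeps the mean and the variance constant. Gnabeyeu \cite{G} solves Merton's problem on a finite horizon in a multivariate market of this type, extending \cite{HW,AD}. He argues that stationarity is what rough models need for long-term investment and for time-series analysis. The basic hypothesis of time-series analysis, however, is weak stationarity: the covariance of $V_t$ and $V_{t'}$ depends only on $t-t'$. Fake stationary rough models have this property only in the limit $t\to\infty$.

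\medskip\noindent
We therefore ask whether a nonnegative affine rough variance process, started from one random variable, can be weakly stationary from time zero. For Gaussian processes this is a question about factorizing a covariance. For square-root processes the difficulty is nonnegativity. The sufficient conditions of Alfonsi \cite{A} and of Abi Jaber, Alfonsi and Szulda \cite{AAS} ask for special structure in the kernel, whereas here the covariance dictates the kernel.

\medskip\noindent
{\bf Main contributions.}
\begin{itemize}
\item[(i)] Among H\"older covariances vanishing at infinity, we determine exactly those of a Volterra square-root process with a scalar initial value (Theorem~\ref{thm:main}). They are generated by square-integrable potential densities of subordinators. They include every completely monotone covariance in this class, and the limiting covariance of the fake stationary rough Heston model.
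\item[(ii)] We construct the process and show that it is unique in law, given its covariance and initial law. It cannot be made more stationary: a constant finite third moment forces it to be a CIR diffusion.
\item[(iii)] For independent factors with different kernels and leverages, and power utility with negative exponent, we solve Merton's problem on every horizon without an exponential moment assumption (Theorem~\ref{thm:merton}). We then compute the long-run certainty equivalent rate and, under short memory, the limiting portfolio (Theorem~\ref{thm:long}). Both theorems also cover fake stationary rough Heston factors with a constant mean-reversion level.
\end{itemize}

\noindent
Computing finite-past predictors and innovation kernels by alternating projections on the past and the future is a method of Inoue and coauthors \cite{AIK,IK}; see \cite{O,DM} for the classical theory. Our observation is that, for the covariances in (i), both projections are first-entrance kernels of a subordinator. The finite-past predictor is then a positive measure of mass at most one, which is exactly what a square-root equation needs. The affine transform and its use in portfolio choice are standard \cite{ALP,GK,AKO,HW}, and we reprove the forms we need. For long-run portfolio choice with diffusion factors, see \cite{GR}.

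\medskip\noindent
{\bf Organization of the Work.} Section~\ref{sec:model} states the main theorem and describes the market. Section~\ref{sec:merton} treats Merton's problem, and Section~\ref{sec:ex} gives examples. The proofs are in Section~\ref{sec:proofs} and the Appendix.

\medskip\noindent
{\bf Notations.}

\noindent$\bullet$ $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\R)$. Functions on a subinterval are extended by zero.

\noindent$\bullet$ $L_f$ is the Laplace transform of $f$, $*$ is convolution, and $\mathcal E$ is the stochastic exponential.

\noindent$\bullet$ $|\mu|$ is the mass of a positive measure $\mu$. For a transition kernel $D$, $\mu D=\int\mu(dy)D(y,\cdot)$.

\noindent$\bullet$ A Bernstein function is the Laplace exponent of a possibly killed subordinator \cite{SSV}.

\section{Weakly stationary affine Volterra models}\label{sec:model}

Let $m>0$ and let $\varphi:\R_+\to\R$ satisfy $\varphi(0)=1$. Let $k$ be a Borel function such that each $k_t:=k(t,\cdot)$ is square integrable and vanishes outside $(0,t)$. We study
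\begin{equation}\label{eq:V}
V_t=m+\varphi(t)(V_0-m)+\int_0^tk(t,s)\sqrt{V_s}\,dW_s,\qquad t\ge0.
\end{equation}
A \emph{solution}, or \emph{Volterra square-root process}, is a nonnegative continuous adapted process, on some filtered space with a Brownian motion $W$, which satisfies \eqref{eq:V} with $V_0\in L^2$ and $\E V_0=m$. We write
\[
M=\int_0^\cdot\sqrt V\,dW,\qquad \xi_0(t)=m+\varphi(t)(V_0-m).
\]
Equation \eqref{eq:V} is the form that a square-root Volterra equation with affine drift and constant mean takes once the drift is removed by a resolvent. We call the data \emph{regular} if $\varphi$ is continuous and, for some $\eta>0$ and every $T$,
\begin{equation}\label{eq:K}
\|k_t-k_{t'}\|\le\kappa_T|t-t'|^\eta,\qquad t,t'\in[0,T].
\end{equation}

\begin{Example}[Fake stationary rough Heston variance]\label{ex:fake}
Let $\alpha\in(\frac12,1)$ and $\lambda,\nu>0$. Put $R_\lambda(t)=E_\alpha(-\lambda t^\alpha)$, where $E_\alpha$ is the Mittag-Leffler function, and $f_\lambda=-R_\lambda'$. The fractional model of \cite{GPR1,G} with constant mean-reversion level is \eqref{eq:V} with
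\[
\varphi=R_\lambda,\qquad k(t,s)=\tfrac\nu\lambda f_\lambda(t-s)\varsigma(s).
\]
The stabilizer $\varsigma$ is bounded and has a limit $\varsigma_\infty>0$ at infinity \cite[Section 5]{P}. We associate with this model the function $f=\frac{\nu\varsigma_\infty}\lambda f_\lambda$, for which $1/L_f(z)=(\lambda+z^\alpha)/(\nu\varsigma_\infty)$. Since $\varsigma$ is bounded and $f_\lambda$ is decreasing with $f_\lambda(t)=O(t^{\alpha-1})$, the data are regular with $\eta=\alpha-\frac12$.
\end{Example}

\subsection{The kernel and the weakly stationary regimes}

\begin{Definition}
A solution is \emph{weakly stationary with covariance $C$} if it is square integrable, $\E V_t=m$ and $\operatorname{Cov}(V_t,V_{t'})=C(t-t')$ for all $t,t'\ge0$.
\end{Definition}

\begin{Assumption}\label{ass:C}
The function $C:\R\to\R$ is even and positive definite, $C(0)>0$, $C(t)\to0$ as $t\to\infty$, and $C(0)-C(t)\le\kappa|t|^{2\eta}$ for some $\kappa,\eta>0$.
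\end{Assumption}

Let $\mathcal B$ be the set of $f\in L^2(\R_+)$ such that $\Phi:=1/L_f$ is a Bernstein function. Let $\sigma$ be the subordinator with exponent $\Phi$. It is killed at rate $\Phi(0)\ge0$, and we denote its L\'evy measure by $\Pi$. Then $f(x)\,dx$ is the expected occupation measure of $\sigma$. We fix a nonnegative Borel version of $f$.

Let $D_s(y,\cdot)$ be the law of $y-\sigma$ at its first entrance into $(-\infty,s]$, on the event that this occurs before killing. Thus $D_s(y,\cdot)=\delta_y$ for $y\le s$. For $y<0$, define $A(y,\cdot)$ in the same way for $y+\sigma$ and $[0,\infty)$. For $0<s<t$ set
\begin{equation}\label{eq:mu}
\mu_0=\delta_t,\qquad \mu_n^-=(\mu_nD_s)|_{(-\infty,0)},\qquad \mu_{n+1}=\mu_n^-A,\qquad G^t_s=\sum_{n\ge0}\mu_n,
\end{equation}
and
\begin{equation}\label{eq:k}
k(t,s)=\int f(y-s)\,G^t_s(dy),\qquad H^t_s=(G^t_sD_s)|_{[0,s]}.
\end{equation}
In words, a particle descends from $t$. If it jumps over $[0,s]$, it turns around, and it continues in this way until it lands in $[0,s]$ or is killed. The measure $H^t_s$ is the law of the landing point. We shall see that, for each $t$, the integral in \eqref{eq:k} is finite for almost every $s$. We put $k=0$ where it is infinite.

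\begin{Theorem}\label{thm:main}
Let $m>0$ and let $C$ satisfy Assumption~\ref{ass:C}.
\begin{enumerate}
\item[(a)] There exist $\varphi$ and $k$ for which \eqref{eq:V} has a weakly stationary solution with covariance $C$ if and only if
\begin{equation}\label{eq:C}
C(t)=m\int_0^\infty f(|t|+u)f(u)\,du\qquad\text{for some }f\in\mathcal B.
\end{equation}
\item[(b)] Assume \eqref{eq:C}. For every initial law on $\R_+$ with mean $m$ and variance $C(0)$, such a solution exists. Its law is unique among all choices of $\varphi$ and $k$. One may take $\varphi=C/C(0)$ and $k$ as in \eqref{eq:k}. These data are regular, $\varphi>0$, and
\begin{equation}\label{eq:close}
\int_0^t\big(k(t,s)-f(t-s)\big)^2ds\le\int_t^\infty f(u)^2du.
\end{equation}
\item[(c)] If $\E V_t^3$ is finite and constant for this solution, then $C(t)=C(0)e^{-\lambda|t|}$ for some $\lambda>0$, and $V$ is a classical CIR diffusion.
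\end{enumerate}
\end{Theorem}

\noindent{\bf Remark.} Condition \eqref{eq:C} says that $C$ has spectral density $\frac m{2\pi}|\Phi(i\xi)|^{-2}$ for a Bernstein function $\Phi$. Indeed, the $q$-potential measure of $\sigma$ has Fourier transform $1/(q+\Phi(i\xi))$. Its modulus increases to $1/|\Phi(i\xi)|$ as $q\downarrow0$, because $\operatorname{Re}\Phi\ge0$. By Plancherel's theorem and monotone convergence, $1/\Phi=L_f$ with $f\in L^2$ exactly when $1/\Phi(i\,\cdot)\in L^2$. Positive constants can be absorbed in $\Phi$, so the condition does not depend on $m$.

\begin{Corollary}\label{cor:cm}
If $C$ satisfies Assumption~\ref{ass:C} and is completely monotone on $(0,\infty)$, then \eqref{eq:C} holds.
\end{Corollary}

\subsection{The market model}

As in \cite{G}, the market has a bond, here with constant rate $r$, and $d$ stocks:
\begin{equation}\label{eq:S}
dS^i_t=S^i_t\big((r+\theta_iV^i_t)\,dt+\sqrt{V^i_t}\,dB^i_t\big),\qquad W^i=\rho_iB^i+\bar\rho_iB^{\perp,i},\qquad\bar\rho_i=\sqrt{1-\rho_i^2}.
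\end{equation}
Here $(B,B^\perp)$ is a $2d$-dimensional Brownian motion, $\theta_i\ne0$ and $\rho_i\in[-1,1]$. Each $V^i$ solves \eqref{eq:V}, driven by $W^i$, with its own regular data $(m_i,\varphi_i,k_i)$. Such a market is obtained from one-dimensional solutions on a product space. We do not treat cross-excitation between the factors. Weak stationarity refers to the variances; we make no such claim for their covariance with returns.

\section{Merton's portfolio problem: finite horizons and the long run}\label{sec:merton}

A strategy is a progressively measurable vector $\pi$ of proportions of wealth such that $\int_0^T(\pi^i_t)^2V^i_t\,dt<\infty$ a.s.\ for each $i$. Wealth satisfies
\[
dX^\pi_t=X^\pi_t\Big(r\,dt+\sum_i\pi^i_t\big(\theta_iV^i_t\,dt+\sqrt{V^i_t}\,dB^i_t\big)\Big),\qquad X_0^\pi=x_0>0.
\]
For $\gamma<1$, $\gamma\ne0$, the value is $\mathcal V_T=\operatorname{ess\,sup}_\pi\E[\frac1\gamma(X^\pi_T)^\gamma\mid\cF_0]$.

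\subsection{Optimal strategy on a finite horizon}

Put $\beta=\gamma/(1-\gamma)$ and consider the Riccati--Volterra equations
\begin{equation}\label{eq:ric}
\psi^i(s)=\int_s^Tk_i(t,s)F_i(\psi^i(t))\,dt,\qquad F_i(x)=\frac\beta2(\theta_i+\rho_ix)^2+\frac12x^2.
\end{equation}

\begin{Theorem}\label{thm:merton}
Assume that the data of each factor are regular.
\begin{enumerate}
\item[(a)] If $\gamma<0$, then \eqref{eq:ric} has a unique solution in $L^2(0,T)$ for every $T$.
\item[(b)] Let $\gamma<1$, $\gamma\neq0$. If \eqref{eq:ric} has a solution in $L^2(0,T)$ for each $i$, then the strategy $\pi^{*,i}_t=(\theta_i+\rho_i\psi^i(t))/(1-\gamma)$ is optimal, and
\[
\mathcal V_T=\frac{x_0^\gamma}\gamma e^{\gamma rT}\Gamma_0,\qquad\Gamma_0=\exp\Big(\sum_i\int_0^TF_i(\psi^i(t))\,\xi^i_0(t)\,dt\Big).
\]
\end{enumerate}
\end{Theorem}

\subsection{The long-run problem}

Suppose now that each factor is either a process of Theorem~\ref{thm:main}(b), with the kernel \eqref{eq:k}, or a process of Example~\ref{ex:fake}. In both cases it comes with a function $f_i\in\mathcal B$ and the covariance $C_i$ given by \eqref{eq:C}. Set
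\[
\ell_i=\int_0^\infty f_i(u)\,du=\Big(\frac1{m_i}\int_\R C_i(t)\,dt\Big)^{1/2}\in(0,\infty].
\]
The factor has \emph{long memory} if $\ell_i=\infty$. For $\gamma<0$ we have $-1<\beta<0$, so $F_i$ is a strictly convex quadratic with $F_i(0)<0$. When $\ell_i<\infty$, the equation $F_i(x)=x/\ell_i$ therefore has a unique negative root $\psi^i_\infty$.

\begin{Theorem}\label{thm:long}
In this setting let $\gamma<0$. Almost surely,
\begin{equation}\label{eq:rate}
\lim_{T\to\infty}\frac1{\gamma T}\log(\gamma\mathcal V_T)=r+\frac1{1-\gamma}\sum_{i:\,\ell_i<\infty}\frac{m_i\theta_i^2}{1-\beta\rho_i\theta_i\ell_i+\sqrt{1-2\beta\rho_i\theta_i\ell_i-\beta\theta_i^2\ell_i^2}}.
\end{equation}
If $\ell_i<\infty$, then $\pi^{*,i}_s\to(\theta_i+\rho_i\psi^i_\infty)/(1-\gamma)$ as $\min(s,T-s)\to\infty$, where $\psi^i$ is defined pointwise by the right side of \eqref{eq:ric}.
\end{Theorem}

\noindent{\bf Remark.} Each term of the sum is positive. As $\ell_i\to0$ it tends to $m_i\theta_i^2/(2(1-\gamma))$, its value for constant variance. Once $m_i$ and $\int C_i$ are fixed, roughness has no effect on \eqref{eq:rate}. If all factors have long memory, the limit is $r$, although every stock carries a risk premium.

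\section{Examples: weakly stationary rough Heston volatility}\label{sec:ex}

\begin{Example}[Fractional kernels]
Let $\Phi(z)=(\lambda z^a+z^\alpha)/\bar\nu$ with $0\le a<\frac12<\alpha<1$ and $\lambda,\bar\nu>0$. Then $|\Phi(i\xi)|\asymp|\xi|^a+|\xi|^\alpha$, so Theorem~\ref{thm:main} applies. It gives a variance process with
\[
\E(V_{t+h}-V_t)^2=2\big(C(0)-C(h)\big)\asymp h^{2\alpha-1}\quad(h\downarrow0)\qquad\text{for every }t\ge0.
\]
Its Hurst index is $\alpha-\frac12$, and it has long memory exactly when $a>0$.

For $a=0$ and $\bar\nu=\nu\varsigma_\infty$, the function $C$ is the covariance that Example~\ref{ex:fake} reaches at infinity \cite{P,GPR1}. By \eqref{eq:close}, our kernel approaches the same convolution kernel. At time zero the fake stationary process has $\E(V_h-V_0)^2=2C(0)(1-R_\lambda(h))\asymp h^\alpha$, so even its local scaling differs from that of its limit.
\end{Example}

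\begin{Example}[Prescribed correlations]
By Corollary~\ref{cor:cm}, the correlation functions $e^{-|t|^{2\eta}}$ and $(1+|t|^{2\eta})^{-b}$, with $0<\eta\le\frac12$ and $b>0$, are attained exactly, with any positive mean and variance.
\end{Example}

\begin{Example}[Excluded correlations]
Under Assumption~\ref{ass:C}, an attainable covariance is strictly positive. It also satisfies $\liminf_{h\downarrow0}(C(0)-C(h))/h>0$. Indeed, the renewal function $U(h)=\int_0^hf$ is subadditive, so $\liminf_{h\downarrow0}U(h)/h>0$, and
\[
2\big(C(0)-C(h)\big)\ge m\int_0^hf^2\ge mU(h)^2/h.
\]
Thus no choice of kernel gives a local Hurst index above $\frac12$.
\end{Example}

\section{Proofs of the main results}\label{sec:proofs}

\noindent$\rhd$ \emph{Preliminaries.} Condition \eqref{eq:K} gives $\int_{t-\delta}^tk(t,s)^2ds\le\kappa_T^2\delta^{2\eta}$. Hence
\begin{equation}\label{eq:weight}
\sup_{t\le T}\int_0^te^{-b(t-s)}k(t,s)^2ds\longrightarrow0\qquad(b\to\infty).
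\end{equation}
Using the weight $e^{-bt}$, we obtain a Gronwall inequality. If $u$ is bounded and $0\le u(t)\le a_1+a_2\int_0^tk(t,s)^2u(s)\,ds$ on $[0,T]$, then $u\le a_1a_3$, where $a_3$ depends only on $a_2$, $k$ and $T$.

\begin{Lemma}\label{lem:mart}
Let $V^1,\dots,V^d$ be solutions with regular data, driven by $W^1,\dots,W^d$, where $(W,\bar W)$ is a $2d$-dimensional Brownian motion. For deterministic $h^i,\bar h^i\in L^2(0,T)$, the process
\[
Z=\mathcal E\Big(\sum_i\int_0^\cdot\sqrt{V^i}\,(h^i\,dW^i+\bar h^i\,d\bar W^i)\Big)
\]
is a martingale on $[0,T]$. Under $\Q=Z_T\cdot\mathbb P$ we have $\sup_{t\le T}\E^\Q(V^i_t)^2<\infty$.
\end{Lemma}

\begin{proof}
Let $\tau_n=\inf\{t:\max_iV^i_t\ge n\}$. By Novikov's criterion, $\Q_n=Z_{T\wedge\tau_n}\cdot\mathbb P$ is a probability. Under it, $W^i$ has drift $h^i\sqrt{V^i}$ up to $\tau_n$. The function $u_n(t)=\E^{\Q_n}[(V^i_t)^2\one_{t<\tau_n}]$ is bounded. The Cauchy--Schwarz inequality and It\^o's isometry give
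\[
u_n(t)\le3\E\,\xi^i_0(t)^2+3(\|h^i\|^2+1)\int_0^tk_i(t,s)^2(1+u_n(s))\,ds.
\]
So $u_n$ is bounded uniformly in $n$. It follows that
\[
\E[Z_{T\wedge\tau_n}\log Z_{T\wedge\tau_n}]=\frac12\sum_i\E^{\Q_n}\int_0^{T\wedge\tau_n}\big((h^i)^2+(\bar h^i)^2\big)V^i\,dt
\]
is bounded in $n$. Thus $(Z_{T\wedge\tau_n})_n$ is uniformly integrable and $Z$ is a martingale. Finally $u_n(t)\uparrow\E^\Q(V^i_t)^2$.
\end{proof}

\subsection{Nonnegativity and positive predictors}

\begin{Proposition}\label{prop:pos}
Let $(m,\varphi,k)$ be regular.
\begin{enumerate}
\item[(a)] If \eqref{eq:V} has a solution, then for all $0<s<t$ there is a positive measure $H$ on $[0,s]$ with
\begin{equation}\label{eq:B}
|H|\le1,\qquad k_t\one_{[0,s]}=\int k_y\,H(dy)\quad\text{in }L^2.
\end{equation}
\item[(b)] Suppose that for all $0<s<t$ there is such a measure which also satisfies $\varphi(t)=\int\varphi\,dH$. Then \eqref{eq:V} has a solution for every initial law on $\R_+$ with mean $m$ and finite variance.
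\item[(c)] The law of a solution is determined by the data and the law of $V_0$.
\end{enumerate}
\end{Proposition}

\begin{proof}
(a) Let $h\in L^2(0,s)$, and suppose that the continuous function $v(y)=m+\langle k_y,h\rangle$ is positive on $[0,s]$. Put $b=(h/v)\one_{[0,s]}$ and $\Q=\mathcal E(\int b\,dM)_t\cdot\mathbb P$. By Lemma~\ref{lem:mart} and Girsanov's theorem, $\bar v(y)=\E^\Q V_y$ is bounded on $[0,t]$ and solves $\bar v(y)=m+\langle k_y,b\bar v\rangle$. So does $v$. The Gronwall inequality, applied to $(v-\bar v)^2$, gives $v=\bar v$. In particular $v(t)\ge0$.

Apply this to the negative multiples of an arbitrary $h\in L^2(0,s)$. We find
\[
\langle k_t,h\rangle\le\max_{y\le s}\langle k_y,h\rangle^+.
\]
So the map sending $y\mapsto\langle k_y,h\rangle$ to $\langle k_t,h\rangle$ is a well-defined linear functional on a subspace of $C([0,s])$. It is dominated by the sublinear functional $x\mapsto\max x^+$. A Hahn--Banach extension is positive and has mass at most one. This is \eqref{eq:B}.

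(b) Let $b_n(x)=\min(\sqrt{x^+},nx^+)$, a Lipschitz function. The equation
\begin{equation}\label{eq:Vn}
V^n_t=\xi_0(t)+\int_0^tk(t,u)\,dM^n_u,\qquad M^n=\int_0^\cdot b_n(V^n)\,dW,
\end{equation}
has a continuous real-valued solution (Appendix~\ref{app:limit}). We show that it is nonnegative. By the hypothesis and the stochastic Fubini theorem, almost surely, for all rational $0<s<t$,
\begin{equation}\label{eq:mean}
V^n_t=m(1-|H|)+\int V^n_y\,H(dy)+\int_s^tk(t,u)\,dM^n_u.
\end{equation}
Suppose that $V^n$ has a negative minimum on $[0,T]$, first attained at $t^*>0$. Choose a rational $s\in(0,t^*)$ with $V^n<0$ on $[s,t^*]$. For rational $t\in(s,t^*)$ the last integral in \eqref{eq:mean} vanishes, so $V^n_t\ge\min_{[0,s]}V^n$. Letting $t\uparrow t^*$ contradicts the choice of $t^*$. Hence $V^n\ge0$. Appendix~\ref{app:limit} shows that a subsequence converges in law to a solution of \eqref{eq:V}.

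(c) Fix $t_1,\dots,t_N\le T$. For small $a_j\ge0$ the equation
\[
\psi=-\sum_ja_jk_{t_j}+\frac12\int_0^T\psi(t)^2k_t\,dt
\]
has a solution in a small ball of $L^2(0,T)$, by contraction, since $\sup_{t\le T}\|k_t\|<\infty$. The stochastic Fubini theorem gives
\[
\exp\Big(-\sum_ja_jV_{t_j}\Big)=\exp\Big(-\sum_ja_j\xi_0(t_j)+\frac12\int_0^T\psi^2\xi_0\,dt\Big)\,\mathcal E\Big(\int\psi\,dM\Big)_T.
\]
By Lemma~\ref{lem:mart}, the last factor has conditional mean one given $\cF_0$. The Laplace transform of $(V_{t_j})_j$ is thus determined on an open set, and hence everywhere.
\end{proof}

\subsection{Factorization of the covariance}

Fix $f\in\mathcal B$. Put $e_y=f(y-\cdot)$ and $e_\mu=\int e_y\,\mu(dy)$. Write $c(y-y')=\langle e_y,e_{y'}\rangle$ and $\varphi=c/c(0)$. Let $P_s$ be the orthogonal projection of $L^2(\R)$ onto $\mathcal H_s$, the closed span of $\{e_y:0\le y\le s\}$.

\begin{Proposition}\label{prop:k}
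The kernel and the measures in \eqref{eq:k} satisfy
\begin{equation}\label{eq:fact}
c(t-t')=c(0)\varphi(t)\varphi(t')+\langle k_t,k_{t'}\rangle,\qquad t,t'\ge0.
\end{equation}
Moreover $H^t_s$ satisfies \eqref{eq:B}, and $\varphi(t)=\int\varphi\,dH^t_s>0$.
\end{Proposition}

\begin{proof}
{\sc Step 1} (\emph{The two projections}). The function $e_y$ is the expected occupation density of $y-\sigma$. The strong Markov property gives
\begin{equation}\label{eq:down}
e_y\one_{(-\infty,s]}=e_{D_s(y,\cdot)}\quad\text{a.e.}
\end{equation}
Hence $c(y-u)=\int c(z-u)D_s(y,dz)$ for $u\le s$. Since $c$ is even, reflection about zero yields
\begin{equation}\label{eq:up}
\langle e_{A(y,\cdot)}-e_y,e_u\rangle=0\qquad\text{for }y<0\le u.
\end{equation}

\smallskip\noindent
{\sc Step 2} (\emph{Mass bounds}). For $s,R>0$ we claim that
\begin{equation}\label{eq:p}
p(s,R):=\inf_{0\le y\le R}D_s(y,[0,s])>0.
\end{equation}
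The occupation measure of $\sigma$ has no atom at zero. So $\sigma$ remains a nonzero subordinator after its killing and its jumps larger than $s$ are removed. With positive probability the remaining process passes $R$ before the first removed event. On that event every overshoot of a level below $R$ is at most $s$. This proves \eqref{eq:p}.

From $|\mu_{n+1}|\le|\mu_n|-\mu_nD_s([0,s])$ we get $|H^t_s|\le1$. Therefore $G^t_s([0,R])\le1/p(s,R)$, and $\mu_n([0,R])\to0$ for every $R$. For $v\in L^2$, the function $y\mapsto\langle e_y,v\rangle$ is bounded and vanishes at infinity. Hence $e_{\mu_n}\to0$ weakly in $L^2$.

\smallskip\noindent
{\sc Step 3} (\emph{The finite-past predictor}). Put
\[
\zeta_n=e_t+\sum_{j<n}\big(e_{\mu_{j+1}}-e_{\mu_j^-}\big),\qquad g^t_s(u)=\int f(y-u)\,G^t_s(dy).
\]
By \eqref{eq:up}, $\zeta_n-e_t$ is orthogonal to $e_u$ for all $u\ge0$. By \eqref{eq:down} and Step 2,
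\begin{equation}\label{eq:weak}
\zeta_n\one_{(-\infty,s]}=\sum_{j<n}e_{(\mu_jD_s)|_{[0,s]}}+e_{\mu_n}\one_{(-\infty,s]}\longrightarrow e_{H^t_s}\quad\text{weakly}.
\end{equation}
Testing against $e_u$ for $0\le u\le s$ shows that
\begin{equation}\label{eq:pred}
P_se_t=e_{H^t_s}.
\end{equation}
On $(0,\infty)$ we have $\zeta_n\uparrow g^t_s$. On $(0,s)$ we have $g^t_s=P_se_t$ a.e., by \eqref{eq:down}.

We also have $g^t_s\in L^2(0,t)$. Indeed, on $(0,t)$ it equals $e_{G'}$ a.e., where $G'=(G^t_sD_t)|_{[0,t]}$. Since $D_tD_s=D_s$, we get $p(s,t)|G'|\le|H^t_s|\le1$.

\smallskip\noindent
{\sc Step 4} (\emph{Differentiating the projections}). Let $0<s<s'<t\wedge t'$ and $\Delta=(P_{s'}-P_s)e_{t'}$. The function $\Delta$ belongs to $\mathcal H_{s'}$ and is orthogonal to $\mathcal H_s$. It vanishes beyond $s'$ and equals $g^{t'}_{s'}$ on $(s,s')$. We have $\langle e_t,\Delta\rangle=\langle\zeta_n,\Delta\rangle$. Split this integral at $s$. The first part tends to zero by \eqref{eq:weak}, and monotone convergence applies to the second. Thus
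\begin{equation}\label{eq:incr}
\langle e_t,(P_{s'}-P_s)e_{t'}\rangle=\int_s^{s'}g^t_s(u)\,g^{t'}_{s'}(u)\,du.
\end{equation}

A jump over $[0,s']$ is also a jump over $[0,s]$. By induction in \eqref{eq:mu}, $G^t_{s'}\le G^t_s$. Outside a countable set of $s$, all the monotone functions $s\mapsto G^t_s([0,R])$, $R\in\mathbb N$, are continuous. At those points $s\mapsto G^t_s$ is continuous in total variation on bounded sets. For fixed $a\in(0,t)$, $g^t_a$ is finite a.e.\ on $(a,t)$. Domination by $G^t_a$ therefore gives
\[
\lim_{s\to u}g^t_s(u)=g^t_u(u)=k(t,u)\qquad\text{for a.e. }u\in(a,t).
\]
Now let $0<a<b<t\wedge t'$, and sum \eqref{eq:incr} over the dyadic partitions of $[a,b]$. The integrands are dominated by $g^t_ag^{t'}_a\in L^1(a,b)$. In the limit,
\[
\langle e_t,(P_b-P_a)e_{t'}\rangle=\int_a^bk(t,u)k(t',u)\,du.
\]

\smallskip\noindent
{\sc Step 5} (\emph{The endpoints}). By \eqref{eq:pred}, the distance from $P_ae_t$ to the line $\R e_0$ is at most $\sup_{y\le a}\|e_y-e_0\|$, which tends to zero with $a$. Hence $P_ae_t\to P_0e_t=\varphi(t)e_0$, and
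\begin{equation}\label{eq:partial}
\langle e_t,P_be_{t'}\rangle=c(0)\varphi(t)\varphi(t')+\int_0^bk(t,u)k(t',u)\,du.
\end{equation}
For $0<t'\le t$, let $b\uparrow t'$ and use $\|e_{t'}-P_be_{t'}\|\le\|e_{t'}-e_b\|\to0$. This gives \eqref{eq:fact}, which is trivial when $t'=0$.

By \eqref{eq:fact}, the map $e_t\mapsto(\sqrt{c(0)}\varphi(t),k_t)$ extends to a linear isometry $J$ into $\R\oplus L^2(\R_+)$. The vector $JP_se_t$ is the projection of $Je_t$ onto $J\mathcal H_s$, which is a subspace of $\R\oplus L^2(0,s)$. By \eqref{eq:partial}, it has the same norm as the projection of $Je_t$ onto all of $\R\oplus L^2(0,s)$. The two projections therefore coincide. With \eqref{eq:pred}, this reads
\[
\big(\sqrt{c(0)}\varphi(t),\,k_t\one_{[0,s]}\big)=\int\big(\sqrt{c(0)}\varphi(y),\,k_y\big)\,H^t_s(dy).
\]
Finally, $\varphi>0$ on $[0,s]$ for small $s$, and $|H^t_s|\ge p(s,t)>0$. Hence $\varphi(t)>0$.
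\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Write $c=C/m$.

\smallskip\noindent
{\sc Step 1} (\emph{Existence}). Assume \eqref{eq:C}. By \eqref{eq:fact}, $\|k_t-k_{t'}\|^2\le2(c(0)-c(t-t'))$, so the data are regular. Propositions~\ref{prop:k} and \ref{prop:pos}(b) give a solution for each initial law in (b). It is square integrable by Lemma~\ref{lem:mart}, and it has mean $m$. By \eqref{eq:fact},
\[
\operatorname{Cov}(V_t,V_{t'})=C(0)\varphi(t)\varphi(t')+m\langle k_t,k_{t'}\rangle=C(t-t').
\]
Since $k(t,s)\ge f(t-s)\ge0$ for a.e.\ $s\in(0,t)$, the left side of \eqref{eq:close} is at most $\|k_t\|^2-\int_0^tf^2$. As $\|k_t\|\le\|f\|$, \eqref{eq:close} follows.

\smallskip\noindent
{\sc Step 2} (\emph{Uniqueness}). Let $V$ be any weakly stationary solution with covariance $C$, for some data $(m,\varphi,k)$. Computing covariances gives $\varphi=c/c(0)$ and
\begin{equation}\label{eq:gram}
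\langle k_t,k_u\rangle=c(t-u)-c(t)c(u)/c(0).
\end{equation}
So the data are regular, and Proposition~\ref{prop:pos}(a) applies. By \eqref{eq:B}, $k_t\one_{[0,s]}$ is the projection of $k_t$ onto the closed span of $\{k_y:y\le s\}$. The inner products of these projections are determined by \eqref{eq:gram}. Hence $C$ determines $\int_0^sk(t,u)k(t',u)\,du$ for all $s,t,t'$.

Let $k'$ be the kernel of another such solution. For a.e.\ $u$, we then have $k(t,u)k(t',u)=k'(t,u)k'(t',u)$ for all rational $t,t'$. So there is a Borel function $\epsilon$ with values $\pm1$ such that $k'_t=\epsilon k_t$ for rational $t$. By continuity in $L^2$ this holds for all $t$. The sign can be absorbed in the Brownian motion, and Proposition~\ref{prop:pos}(c) gives uniqueness in law.

\smallskip\noindent
{\sc Step 3} (\emph{Prediction from the infinite past}). We continue with an arbitrary solution as in Step 2. Fix $\tau>0$. Take \eqref{eq:B} with $t=s+\tau$, and let $\widetilde H$ be the image of $H$ under $y\mapsto s-y$. Pairing with $k_{s-w}$ and using \eqref{eq:gram} gives
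\[
\Big|c(\tau+w)-\int c(w-z)\,\widetilde H(dz)\Big|\le2|c(s-w)|,\qquad0\le w\le s.
\]
Let $s\to\infty$ along a sequence for which $\widetilde H$ converges vaguely to a measure $\Theta_\tau$ on $\R_+$. Then $|\Theta_\tau|\le1$. Since $c$ is continuous and vanishes at infinity,
\begin{equation}\label{eq:Theta}
c(\tau+w)=\int c(w-z)\,\Theta_\tau(dz),\qquad w\ge0.
\end{equation}

Let $(Y_t)_{t\in\R}$ be a centered Gaussian process with covariance $c$. We use its Wold decomposition \cite[Chapter 4]{DM}, which states that
\[
Y_t=Y^0_t+\int_{-\infty}^tf(t-u)\,d\widetilde W_u,\qquad\E[Y_\tau\mid Y_u,u\le0]=Y^0_\tau+\int_{-\infty}^0f(\tau-u)\,d\widetilde W_u.
\]
Here $Y^0$ is stationary and independent of the Brownian motion $\widetilde W$, and $f\in L^2(\R_+)$ is real. Either $f=0$, or $L_f$ has no zero in the open right half-plane.

By \eqref{eq:Theta}, the conditional expectation also equals $\int Y_{-z}\Theta_\tau(dz)$. Comparing the two independent components gives
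\begin{equation}\label{eq:shift}
Y^0_\tau=\int Y^0_{-z}\,\Theta_\tau(dz),\qquad f(\tau+\cdot)=f*\Theta_\tau\quad\text{a.e. on }\R_+.
\end{equation}
The first identity says that $\int e^{-i(\tau+z)\xi}\Theta_\tau(dz)=1$ for almost every $\xi$ under the spectral measure of $Y^0$. Such a $\xi$ satisfies $(\tau+z)\xi\in2\pi\mathbb Z$ on the support of $\Theta_\tau$, which must be nonempty. Only countably many $\xi$ qualify. But the spectral measure of $Y$ has no atoms, because $c$ vanishes at infinity. Hence $Y^0=0$, and $c(t)=\int_0^\infty f(|t|+u)f(u)\,du$.

\smallskip\noindent
{\sc Step 4} (\emph{The Bernstein property}). Change the sign of $f$ if needed, so that $\Phi=1/L_f>0$ on $(0,\infty)$. By \eqref{eq:shift}, for each $\tau$ the function $z\mapsto\Phi(z)L_{f(\tau+\cdot)}(z)$ is completely monotone and at most one. Averaging against $qe^{-q\tau}d\tau$, with $q>0$, shows that the same holds for
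\[
\chi_q(z)=\frac q{q-z}\Big(1-\frac{\Phi(z)}{\Phi(q)}\Big).
\]
Consequently
\[
z\longmapsto\Phi(q)\big(1-\chi_q(z)\big)=\frac{q\Phi(z)-z\Phi(q)}{q-z}
\]
is a Bernstein function. Its nonnegativity shows that $\Phi(q)/q$ decreases to a limit $b\ge0$ as $q\to\infty$. These functions therefore converge pointwise to $\Phi(z)-bz$. Pointwise limits of Bernstein functions are Bernstein \cite[Chapter 3]{SSV}. Thus $f\in\mathcal B$, which completes (a) and (b).

\smallskip\noindent
{\sc Step 5} (\emph{The third moment}). Use the kernel \eqref{eq:k}. Let $v=C(0)$ and suppose that $\E(V_t-m)^3=\kappa_3$ for all $t$. Fix $t>0$. For $u\le t$ put
\[
N_u=\E[V_t-m\mid\cF_u],\qquad w(u)=\E N_u^2=v\varphi(t)^2+m\int_0^uk(t,y)^2dy.
\]
The martingale $N$ is bounded in $L^3$, and $\E[N_uV_u]=\E[N_u(V_u-m)]=C(t-u)$. It\^o's formula for $N^3$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:third}
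\kappa_3\big(1-\varphi(t)^3\big)=\frac3m\int_0^tC(t-u)\,dw(u)\le\frac3m\int_0^t\sqrt{vw(u)}\,dw(u)=\frac{2v^2}m\big(1-\varphi(t)^3\big).
\end{equation}
We have $\varphi(t)<1$, since otherwise $C$ would be periodic. As $t\downarrow0$, the first integral is equivalent to $v^2(1-\varphi(t)^2)$. Hence $\kappa_3=2v^2/m$, and equality holds in \eqref{eq:third} for every $t$.

It follows that $N_u=\varphi(t-u)(V_u-m)$ for $dw$-almost every $u$. Taking the covariance with $V_0$ gives $\varphi(t)=\varphi(t-u)\varphi(u)$. By \eqref{eq:p} and the right continuity of $\sigma$, the measure $f(x)dx$ charges every open subinterval of $\R_+$. Since $k_t\ge f(t-\cdot)$ on $(0,t)$, the identity holds for a dense set of $u$, and by continuity for all $u\in[0,t]$. So $\varphi(t)=e^{-\lambda t}$ with $\lambda>0$. The CIR process $dV=\lambda(m-V)dt+\sqrt{2\lambda vV/m}\,dW$ is of the form \eqref{eq:V} and has this covariance. Uniqueness proves (c).\hfill$\Box$

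\subsection{Proof of Theorem~\ref{thm:merton}}

We omit the index $i$ when treating one factor. Suppose that $\psi\in L^2(s,T)$ solves \eqref{eq:ric} on $(s,T)$. Then $F(\psi)\in L^1$, and the stochastic Fubini theorem gives
\begin{equation}\label{eq:fub}
\int_s^TF(\psi)V\,dt=I_s+\int_s^T\psi\,dM,\qquad I_s:=\int_s^TF(\psi(t))\,\E[V_t\mid\cF_s]\,dt.
\end{equation}

\noindent
{\sc Step 1} (\emph{Global solvability}). Let $\gamma<0$. Then $F(x)\le x^2/2$, so \eqref{eq:fub} implies $e^{I_s}\mathcal E(\int_s^\cdot\psi\,dM)_T\le1$. Lemma~\ref{lem:mart} gives $I_s\le0$. Take expectations, and recall that $F$ is a strictly convex quadratic. With a constant $a_F$ depending only on $F$, we obtain
\begin{equation}\label{eq:apriori}
I_s\le0,\qquad\int_s^TF(\psi)\,dt\le0,\qquad\int_s^T\psi^2\,dt\le a_F(T-s).
\end{equation}
On $(s-\delta,s)$, the equation reads $\psi=\psi_0+\int_{s-\delta}^sF(\psi(t))k_t\,dt$, where $\psi_0=\int_s^TF(\psi(t))k_t\,dt$. By \eqref{eq:apriori}, $\|\psi_0\|$ is bounded independently of $s$. The map $\psi\mapsto F(\psi)$ is Lipschitz from balls of $L^2$ into $L^1$. By \eqref{eq:K}, the integral operator has norm at most $\kappa_T\delta^\eta$ from $L^1(s-\delta,s)$ to $L^2(s-\delta,s)$. The contraction principle therefore extends the solution by a step $\delta$ that does not depend on $s$. Starting from $s=T$, we reach zero in finitely many steps. The same estimate gives uniqueness on every interval $(s,T)$.

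\smallskip\noindent
{\sc Step 2} (\emph{Verification}). Let $\widetilde X^\pi_t=e^{-rt}X^\pi_t/x_0$ and
\[
Z=\mathcal E\Big(\sum_i\int_0^\cdot\sqrt{V^i}\,\big(-\theta_i\,dB^i+\bar\rho_i\psi^i\,dB^{\perp,i}\big)\Big).
\]
Then
\[
Z\widetilde X^\pi=\mathcal E\Big(\sum_i\int_0^\cdot\sqrt{V^i}\,\big((\pi^i-\theta_i)\,dB^i+\bar\rho_i\psi^i\,dB^{\perp,i}\big)\Big).
\]
This is a supermartingale for every strategy. For $\pi^*$ it is a martingale, by Lemma~\ref{lem:mart}. Put $b_i=\theta_i+\rho_i\psi^i$. Identity \eqref{eq:fub} with $s=0$ gives
\[
\log(\Gamma_0Z_T)=\sum_i\Big[\int_0^T\Big(\frac{b_i^2}{2(1-\gamma)}-\theta_ib_i\Big)V^i\,dt-\int_0^Tb_i\sqrt{V^i}\,dB^i\Big]=(\gamma-1)\log\widetilde X^{\pi^*}_T.
\]
Thus $(\widetilde X^{\pi^*}_T)^\gamma=\Gamma_0Z_T\widetilde X^{\pi^*}_T$ has conditional mean $\Gamma_0$. By concavity,
\[
\tfrac1\gamma(\widetilde X^\pi_T)^\gamma\le\tfrac1\gamma(\widetilde X^{\pi^*}_T)^\gamma+\Gamma_0Z_T\big(\widetilde X^\pi_T-\widetilde X^{\pi^*}_T\big).
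\]
Conditioning on $\cF_0$ proves (b).\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:long}}

We treat one factor. Let $a=-\min F>0$.

\smallskip\noindent
{\sc Step 1} (\emph{The initial value is negligible}). Proposition~\ref{prop:pos}(b) applies to the data. For the kernel \eqref{eq:k} this is Proposition~\ref{prop:k}. In Example~\ref{ex:fake}, take for $H$ the image of $D_s(t,\cdot)$ under $y\mapsto y^+$, and use \eqref{eq:down} together with $R_\lambda(t)=1-\Phi(0)\int_0^tf=|D_0(t,\cdot)|$.

The function $\psi$ does not depend on the initial law. We may therefore use $I_0\le0$ for an unbounded $V_0$, which gives $\int_0^T\varphi F(\psi)\,dt\le0$. Since $\varphi>0$ and $\varphi$ vanishes at infinity,
\begin{equation}\label{eq:init}
\int_0^T\varphi\,|F(\psi)|\,dt\le2a\int_0^T\varphi\,dt=o(T).
\end{equation}
In particular $I_0=m\int_0^TF(\psi)\,dt+o(T)$, and $\int_0^S|F(\psi)|\,dt=o(T)$ for every fixed $S$.

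\smallskip\noindent
{\sc Step 2} (\emph{Short memory: the kernel}). Let $\ell<\infty$. We claim that
\[
\varepsilon(S):=\sup_{s\ge S}\int_s^\infty|k(t,s)-f(t-s)|\,dt\longrightarrow0\qquad(S\to\infty).
\]
In Example~\ref{ex:fake} the integral is $\ell|\varsigma(s)/\varsigma_\infty-1|$. For the kernel \eqref{eq:k}, put $\omega=\ell\,\Pi((s,\infty))$. If $\mu$ is a measure on $\R_+$ and $O\subset(-\infty,0)$, the compensation formula gives
\[
\mu D_s(O)=\int_{(s,\infty)}\mu(dy)\int_s^\infty f(y-x)\,dx\int_{(s,\infty)}\one_O(x-z)\,\Pi(dz).
\]
So if $\mu$ has density at most $b$ on $(s,\infty)$, then $\mu D_s$ has density at most $b\omega$ on $(-\infty,0)$. The same bound holds for $A$, from $(-\infty,0)$ to $(s,\infty)$. By induction, the integral of $\mu_n$ over $t\in(s,\infty)$ has density at most $\omega^{2n}$ on $(s,\infty)$. The integral in the claim is thus at most $\ell\sum_{n\ge1}\omega^{2n}$, which tends to zero as $s\to\infty$.

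\smallskip\noindent
{\sc Step 3} (\emph{Short memory: convergence}). Choose $\delta>0$ with $F(\delta)<\delta/\ell$, and let $\mathcal J=[\psi_\infty-1,\delta]$. Choose $q>0$ so large that
\[
\Lambda(x)=\frac{qx+F(x)}{q+1/\ell}
\]
is increasing on $\mathcal J$. On this interval $\Lambda(x)-x$ has the sign of $\psi_\infty-x$. Hence $\Lambda(\mathcal J)\cup\{0\}$ lies in the interior of $\mathcal J$.

Let $f^{(q)}$ be the $q$-potential density of $\sigma$. It satisfies $f^{(q)}=f-qf^{(q)}*f$, and $\varrho=(q+1/\ell)f^{(q)}$ is a probability density. Put $u(\tau)=\psi(T-\tau)$ for $0\le\tau\le T-S$. Equation \eqref{eq:ric} reads $u=f*F(u)+\mathcal RF(u)$, where the Volterra operator $\mathcal R$ has norm at most $\varepsilon(S)$ on bounded functions. Applying the invertible operator $\mathrm{Id}-qf^{(q)}*$ gives the equivalent equation
\begin{equation}\label{eq:mono}
u=\varrho*\Lambda(u)+(\mathrm{Id}-qf^{(q)}*)\,\mathcal RF(u).
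\end{equation}
For $\mathcal J$-valued $u$, the last term is bounded by $2\varepsilon(S)\max_{\mathcal J}|F|$. So for large $S$, chosen independently of $T$, the right side preserves $\mathcal J$-valued functions. On these functions it is an $L^2$ contraction over successive short intervals, because $F$ is Lipschitz on $\mathcal J$ and $\mathcal R$ is bounded from $L^1$ to $L^2$. Thus \eqref{eq:mono} has a $\mathcal J$-valued solution. By uniqueness, $\psi\in\mathcal J$ on $[S,T]$, and there
\[
\psi(s)=\int_0^{T-s}\varrho(w)\Lambda(\psi(s+w))\,dw+O(\varepsilon(s)).
\]
Let $\overline x$ and $\underline x$ be the upper and lower limits of $\psi(s)$ as $\min(s,T-s)\to\infty$. Fatou's lemma gives $\overline x\le\Lambda(\overline x)$ and $\underline x\ge\Lambda(\underline x)$. Hence $\overline x\le\psi_\infty\le\underline x$, which proves the convergence of the strategy. With Step 1,
\[
I_0/T\longrightarrow mF(\psi_\infty)=m\psi_\infty/\ell.
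\]
Solving the quadratic equation shows that $m\psi_\infty/(\gamma\ell)$ is the contribution of this factor to \eqref{eq:rate}.

\smallskip\noindent
{\sc Step 4} (\emph{Long memory}). Let $\ell=\infty$. Then $\Phi(0)=0$ and $k$ is given by \eqref{eq:k}. Put $\widetilde\psi=\int_0^TF(\psi(t))e_t\,dt$. By \eqref{eq:fact} and \eqref{eq:ric}, $\|\widetilde\psi-P_0\widetilde\psi\|=\|\psi\|$. The function $P_0\widetilde\psi$ vanishes on $(0,\infty)$, so \eqref{eq:apriori} gives
\[
\|\widetilde\psi\|_{L^2(0,T)}\le\sqrt{a_FT}.
\]
Let $y(t)=\int_0^tf^{(1)}$, where $f^{(1)}$ is the $1$-potential density. Then $y=f*(1-y)$, and $y$ increases to $1/(1+\Phi(0))=1$. By Fubini's theorem, $\int_0^TyF(\psi)\,dt=\int_0^T(1-y)\widetilde\psi\,dt$. Therefore
\[
0\ge\int_0^TF(\psi)\,dt=\int_0^T(1-y)\big(F(\psi)+\widetilde\psi\big)\,dt\ge-a\int_0^T(1-y)\,dt-\sqrt{a_FT}\,\|1-y\|_{L^2(0,T)}.
\]
The right side is $o(T)$. By Step 1, $I_0/T\to0$. Summing over the factors in Theorem~\ref{thm:merton} gives \eqref{eq:rate}.\hfill$\Box$

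\begin{thebibliography}{99}\small
\bibitem{AAS} E. Abi Jaber, A. Alfonsi and G. Szulda. Weak solutions of stochastic Volterra equations in convex domains with general kernels. arXiv:2506.04911.
\bibitem{ALP} E. Abi Jaber, M. Larsson and S. Pulido. Affine Volterra processes. \emph{Ann. Appl. Probab.} 29 (2019), 3155--3200.
\bibitem{AKO} J. Ackermann, T. Kruse and L. Overbeck. Inhomogeneous affine Volterra processes. arXiv:2012.10966.
\bibitem{AD} F. Aichinger and S. Desmettre. Utility maximization in multivariate Volterra models. arXiv:2111.02191.
\bibitem{A} A. Alfonsi. Nonnegativity preserving convolution kernels. Application to stochastic Volterra equations in closed convex domains and their approximation. arXiv:2302.07758.
\bibitem{AIK} V. Anh, A. Inoue and Y. Kasahara. Financial markets with memory II: innovation processes and expected utility maximization. \emph{Stoch. Anal. Appl.} 23 (2005), 301--328.
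\bibitem{Be} J. Bertoin. \emph{L\'evy Processes}. Cambridge University Press, 1996.
\bibitem{DM} H. Dym and H. P. McKean. \emph{Gaussian Processes, Function Theory, and the Inverse Spectral Problem}. Academic Press, 1976.
\bibitem{ER} O. El Euch and M. Rosenbaum. The characteristic function of rough Heston models. \emph{Math. Finance} 29 (2019), 3--38.
\bibitem{FJ} M. Friesen and P. Jin. Volterra square-root process: stationarity and regularity of the law. arXiv:2203.08677.
\bibitem{GK} J. Gatheral and M. Keller-Ressel. Affine forward variance models. arXiv:1801.06416.
\bibitem{G} E. Gnabeyeu. On utility maximization under multivariate fake stationary affine Volterra models. arXiv:2603.11046.
\bibitem{GP1} E. Gnabeyeu and G. Pag\`es. On a stationarity theory for stochastic Volterra integral equations with affine drift. arXiv:2511.03474.
\bibitem{GP2} E. Gnabeyeu and G. Pag\`es. On (fake) stationarity in stochastic Volterra equations with affine drift and regular kernels. arXiv:2608.31099.
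\bibitem{GPR1} E. Gnabeyeu, G. Pag\`es and M. Rosenbaum. On inhomogeneous affine Volterra processes: stationarity and applications to the Volterra Heston model. arXiv:2512.09590.
\bibitem{GPR2} E. Gnabeyeu, G. Pag\`es and M. Rosenbaum. Fake stationary rough Heston volatility: microstructure-inspired foundations. arXiv:2602.11032.
\bibitem{GR} P. Guasoni and S. Robertson. Portfolios and risk premia for the long run. \emph{Ann. Appl. Probab.} 22 (2012), 239--284.
\bibitem{HW} B. Han and H. Y. Wong. Merton's portfolio problem under Volterra Heston model. arXiv:1905.05371.
\bibitem{IK} A. Inoue and Y. Kasahara. Explicit representation of finite predictor coefficients and its applications. \emph{Ann. Statist.} 34 (2006), 973--993.
\bibitem{JPS} A. Jacquier, A. Pannier and K. Spiliopoulos. On the large-time behaviour of affine Volterra processes. arXiv:2204.05270.
\bibitem{O} Y. Okabe. Innovation processes associated with stationary Gaussian processes with application to the problem of prediction. \emph{Nagoya Math. J.} 70 (1978), 81--104.
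\bibitem{P} G. Pag\`es. Volterra equations with affine drift: looking for stationarity. arXiv:2401.15021.
\bibitem{SSV} R. Schilling, R. Song and Z. Vondra\v cek. \emph{Bernstein Functions: Theory and Applications}, 2nd edition. De Gruyter, 2012.
\end{thebibliography}

\appendix
\section{Supplementary proofs}

\subsection{The approximation in Proposition~\ref{prop:pos}(b)}\label{app:limit}

By \eqref{eq:weight}, Picard iteration solves \eqref{eq:Vn} in the norm $\sup_{t\le T}e^{-bt}\|\cdot\|_{L^2(\mathbb P)}$ for large $b$. On $\{V_0\le R\}$ the same argument works in every $L^p$, $p\ge2$, by the Burkholder--Davis--Gundy and Minkowski inequalities. Since $b_n(x)^2\le1+x^2$, the Gronwall inequality bounds these moments uniformly in $n$. Condition \eqref{eq:K} then gives
\[
\E\Big[\big|(V^n_t-\xi_0(t))-(V^n_{t'}-\xi_0(t'))\big|^p\,\one_{V_0\le R}\Big]\le a_{p,R,T}|t-t'|^{p\eta}.
\]
The same estimate holds for $M^n$ with exponent $p/2$. By Kolmogorov's criterion, $V^n$ has a continuous version and $(V^n,M^n)$ is tight in $C(\R_+,\R^2)$.

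Let $(V,M)$ be a limit in law. We showed that $V^n\ge0$, so $V\ge0$. On $\R_+$ we have $0\le x-b_n(x)^2\le n^{-2}$. The second moments of $V^n$, and hence the fourth moments of $M^n$, are bounded on $[0,T]$ uniformly in $n$. Therefore $\E V_t=m$, and $M$ and $M^2-\int_0^\cdot V\,dt$ are martingales in the filtration of $(V,M)$. On an extension of the space, $M=\int\sqrt V\,dW$ for a Brownian motion $W$.

For a step function $h$, the integral $\int h\,dM^n$ converges in law jointly with $(V^n,M^n)$. Moreover
\[
\E\Big(\int(k_t-h)\,dM^n\Big)^2\le m\|k_t-h\|^2,
\]
and the same bound holds for $M$. Approximating $k_t$ by step functions lets us pass to the limit in \eqref{eq:Vn}. This gives \eqref{eq:V}.\hfill$\Box$

\subsection{Proof of Corollary~\ref{cor:cm}}

Write $C(t)=\int_{(0,\infty)}e^{-x|t|}\mu(dx)$ with $\mu$ finite. The Fourier transform of $C$ is $\Sigma(\xi^2)$, where
\[
\Sigma(y)=\int\frac{2x}{x^2+y}\,\mu(dx)
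\]
is a Stieltjes function vanishing at infinity. The reciprocal of a nonzero Stieltjes function is a Bernstein function \cite[Chapter 7]{SSV}. So $\Psi(\xi)=m/\Sigma(\xi^2)$ is the characteristic exponent of a possibly killed subordinate Brownian motion. This process is symmetric, and it is not compound Poisson because $\Psi$ is unbounded. Its Wiener--Hopf factorization \cite[Chapter VI]{Be} reads $\Psi(\xi)=|\Phi(i\xi)|^2$, where the Bernstein function $\Phi$ is the suitably normalized exponent of the ladder height process. Thus $C$ has spectral density $\frac m{2\pi}|\Phi(i\xi)|^{-2}$, and the remark after Theorem~\ref{thm:main} gives \eqref{eq:C}.\hfill$\Box$

\end{document}
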